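\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PNE}{\mathrm{PNE}}

\begin{document}
\begin{frontmatter}

\title{A criterion for exponential rarity of equilibria in heterogeneous multi-strategy network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $m$-strategy network games in which conformists, rebels, and stubborn agents are placed at random. Types may be dependent, provided that each type has conditional probability at least a fixed $\varepsilon>0$ at each node. For independent types, Pei, Cao, and Zhang proved that a pure strategy Nash equilibrium (PNE) exists with probability $O(1/n)$ if the degrees have bounded second moment and linearly many edges join nodes of bounded degree congruent to $1$ modulo $m$. For fixed $m\ge3$ and uniformly integrable degrees, we obtain a necessary and sufficient condition for exponential decay. The probability is $e^{-\Theta(n)}$ exactly when a positive fraction of the nodes lie outside stable components, that is, components with a PNE for every type assignment. Stable components have diameter at most $12$, and large ones are nearly complete. Hence no congruence condition is needed on connected networks, and with high probability every profile leaves linearly many players dissatisfied. For $m\ge3$, non-existence extends to all connected networks with maximum degree at most a small multiple of $\log n$, and this order is best possible. For $m=2$, we prove exponential bounds under parity conditions and show that connectedness alone does not suffice.
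\end{abstract}

\end{frontmatter}

\section{Introduction}

A network game in which all players coordinate, or all players anti-coordinate, typically has a potential function and therefore a pure strategy Nash equilibrium (PNE). This guarantee is lost when the two motives meet, since a conformist and a rebel who observe only each other play matching pennies. For two strategies, deciding whether a network of conformists and rebels has a PNE is NP-complete \citep{CaoYang2014}, and the known sufficient conditions ask players of one type to interact mostly among themselves \citep{Zhang2018,Arditti2021}. It is therefore natural to ask what happens for a typical placement of types.

\citet{Cao2026} considered binary games with conformists, rebels, and stubborn agents (CRS games), and proved that PNE disappear on large sparse random networks. \citet{Pei2026} treated $m$ strategies and general degree sequences. Their non-existence theorem assumes a bounded second moment of the degrees, independent types, and linearly many edges between nodes whose degrees are bounded and congruent to $1$ modulo $m$. The last assumption allows stubborn neighbors to cancel exactly, so that a conformist and a rebel are left facing each other. It also excludes many simple networks. With three strategies, for example, the theorem does not apply to any regular network of degree $3$, $5$, or $6$.

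A related result is known for binary graphical games with independent random payoff tables. \citet{Daskalakis2011} showed that on connected networks of bounded degree such games have a PNE with exponentially small probability. Their proof packs disjoint copies of matching pennies, and we follow this packing idea. In their model, however, every edge can carry such a copy. CRS payoffs are much more rigid, and some networks have a PNE for every assignment of types. We call a connected network with this property \emph{stable}. The main difficulty is to show that stable networks are exceptional and that all other networks contain small obstructions everywhere. For the different class of binary games of strategic substitutes, the networks that guarantee a PNE are the bipartite ones \citep{Neary2026}.

In this paper, we show that the congruence condition is unnecessary when $m\ge3$. We first prove that an obstruction to equilibrium can be placed next to every shortest path of length $13$, whatever the degrees and however many short cycles are present (Theorem~\ref{thm:path}). Consequently, a stable network has diameter at most $12$, and in a large stable network every node has at most seven non-neighbors (Theorem~\ref{thm:stable}).

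We next let the types be random and possibly dependent, with all conditional probabilities bounded below. For $m\ge3$, Theorem~\ref{thm:general} bounds the probability of a PNE from both sides on an arbitrary finite network. Our main result, Theorem~\ref{thm:main}, applies these bounds to networks with uniformly integrable degrees. The probability of a PNE is exponentially small if and only if a positive fraction of the nodes lie outside stable components. In that case, with exponentially high probability, every profile leaves a positive fraction of the players dissatisfied.

Together with a two-strategy counterpart (Theorem~\ref{thm:two}), this weakens all three hypotheses of the theorem of \citet{Pei2026} and improves its $O(1/n)$ bound to the correct order $e^{-\Theta(n)}$. It also reveals a difference between two and three strategies. On large connected networks of bounded degree, equilibrium is always unlikely when $m\ge3$, but its probability can tend to one when $m=2$.

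Section 2 sets up the game. Section 3 constructs the obstructions and derives the bounds for arbitrary networks. Section 4 treats sparse networks, regular networks, and the two-strategy case, and Section 5 discusses what remains open.

\section{Model}

We use the CRS game of \citet{Pei2026}, which has the following ingredients.

\begin{itemize}
\item The network is a simple undirected graph on a set $N$ of $n$ players. Node $i$ has neighbor set $N_i$, degree $d_i=|N_i|$, and closed neighborhood $N[i]=N_i\cup\{i\}$. The set of nodes within distance $r$ of $i$ is $B_r(i)$.

\item The strategy set is $A=\{1,\dots,m\}$, where $m\ge2$ is fixed.

\item Each player $i$ has a type $\tau_i\in\{C,R,S_1,\dots,S_m\}$. A player of type $S_j$ is stubborn and always plays $j$. A profile is a vector $\boldsymbol x\in A^N$ that respects these fixed strategies.

\item A conformist (type $C$) earns one unit for each neighbor with the same strategy. A rebel (type $R$) earns one unit for each neighbor with a different strategy.
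\end{itemize}

\begin{definition}
A conformist or rebel is \emph{dissatisfied} at a profile if another strategy would give it a strictly higher payoff. Let $\Phi$ be the minimum number of dissatisfied players over all profiles. The game admits a PNE if and only if $\Phi=0$.
\end{definition}

\begin{definition}
A connected network is \emph{stable} if the $m$-strategy game on it admits a PNE for every type assignment. In an arbitrary network, $N^*$ denotes the set of nodes whose component is not stable.
\end{definition}

A single node is stable, so $N^*$ contains no isolated nodes.

\begin{definition}
For $\varepsilon>0$, the types are \emph{$\varepsilon$-random} if
\[
\PP\bigl(\tau_i=\sigma\mid(\tau_k)_{k\ne i}\bigr)\ge\varepsilon
\]
for every player $i$ and every type $\sigma$.
\end{definition}

Independent types with a common distribution of full support are $\varepsilon$-random for some $\varepsilon$. So is any fixed assignment, however homophilous, after each type is independently redrawn uniformly with a small positive probability. By the chain rule, a set $W$ receives any prescribed types with probability at least $\varepsilon^{|W|}$, conditionally on the types outside $W$. We write $\PP(\PNE)$ for the probability that a PNE exists. If the network is random too, our results apply conditionally on the network.

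\section{Equilibrium analysis: General network structures}

\subsection{Benchmark results}

We recall two results of \citet{Pei2026}. The first combines their Result 2, Theorem 1(ii), and Theorem 3.

\begin{result}\label{res:exist}
(i) A PNE exists if, for some $j\in A$, at least half of the neighbors of every conformist have type $C$ or $S_j$. (ii) The complete network on $km+1$ nodes is stable for every $k\ge0$.
\end{result}

The second is their Theorem 2, stated with the rate given by its proof.

\begin{result}\label{res:source}
Suppose that (i) $\sup_n\frac1n\sum_i d_i^2<\infty$; (ii) for some constants $\delta,K>0$, at least $\delta n$ edges have both ends in $\{i:d_i\le K,\ d_i\equiv1\pmod m\}$; and (iii) types are independent with a fixed common distribution of full support. Then $\PP(\PNE)=O(1/n)$.
\end{result}

Condition (ii) cannot simply be deleted, because a disjoint union of complete networks on $m+1$ nodes always has a PNE.

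\subsection{Local obstructions}

\begin{definition}
An \emph{obstruction} is a set $W\subseteq N$ together with a type assignment on $W$ such that, whatever the types outside $W$, every profile leaves some player of $W$ dissatisfied. We then say that $W$ \emph{carries} an obstruction.
\end{definition}

A connected network is stable if and only if it contains no obstruction. The first lemma extends the local structure $M^*$ of \citet{Pei2026}, whose binary version appears in \citet{Cao2026}. In our version, the stubborn neighbors need not cancel exactly.

\begin{lemma}\label{lem:basic}
Let $u$ be a conformist and let $X\subseteq N_u$ be a nonempty set of pairwise non-adjacent rebels. Suppose that all other neighbors of the nodes in $X\cup\{u\}$ are stubborn. For $i\in X\cup\{u\}$, let $s^i_j$ be the number of neighbors of $i$ of type $S_j$. If
\[
|\argmin s^v|\ge2\quad\text{and}\quad\argmin s^v\subseteq\argmax s^u
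\qquad\text{for all }v\in X,
\]
then these types form an obstruction.
\end{lemma}

\begin{proof}
Suppose that no rebel in $X$ is dissatisfied. The only non-stubborn neighbor of $v\in X$ is $u$, and $\argmin s^v$ has an element other than $x_u$. Hence $x_v\in(\argmin s^v)\setminus\{x_u\}$. No rebel matches $u$, so $u$ earns at most $\max s^u$. By switching to $x_v$ for any $v\in X$, it would earn at least $\max s^u+1$.
\end{proof}

The next lemma adapts the argument used by \citet{Pei2026} for lines, rings, and trees.

\begin{lemma}\label{lem:low}
Let $m\ge3$. If $1\le d_u\le m-2$, or if $u$ has exactly two neighbors and they are non-adjacent, then $B_2(u)$ carries an obstruction.
\end{lemma}

\begin{proof}
Make $u$ a conformist and its neighbors rebels, and give type $S_1$ to the nodes at distance two. In both cases each rebel has at most $m-2$ neighbors in $N[u]$, so it sees at most $m-1$ strategies. Unless it is dissatisfied, it differs from all its neighbors. If no rebel is dissatisfied, then $u$ earns zero and gains by copying a neighbor.
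\end{proof}

Degrees congruent to $2$ modulo $m$ can be handled with two rebels.

\begin{lemma}\label{lem:residue}
Let $m\ge3$, and let $y,v,u,v',y'$ be a shortest path from $y$ to $y'$. If $d_u\equiv2\pmod m$, then $N[v]\cup N[u]\cup N[v']$ carries an obstruction.
\end{lemma}

\begin{proof}
Make $u$ a conformist, $v$ and $v'$ rebels, and all other nodes of the set stubborn. List the nodes of $Z=N_u\setminus\{v,v'\}$ in four blocks: those adjacent to $v$ but not $v'$, those adjacent to both, those adjacent to $v'$ but not $v$, and the rest. Assign the strategies $1,\dots,m$ cyclically along the list. Since $m$ divides $|Z|$, we have $\argmax s^u=A$. The sets $Z\cap N_v$ and $Z\cap N_{v'}$ are intervals of the list, so within each of them the strategy counts differ by at most one.

Among $u,v,v'$, the node $y$ is adjacent only to $v$, and $y'$ only to $v'$. Give strategy $m$ to all stubborn nodes that are still unassigned, except $y$ and $y'$. Consider the strategy counts among the stubborn neighbors of $v$ other than $y$. For some $k$, all counts are at least $k$, and those of strategies $1$ and $2$ are at most $k+1$. Thus the two smallest counts differ by at most one.

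If they differ, give $y$ the unique least frequent strategy. If they are equal, fix two least frequent strategies and give $y$ a third strategy. In either case $|\argmin s^v|\ge2$. Treat $y'$ in the same way and apply Lemma~\ref{lem:basic} with $X=\{v,v'\}$.
\end{proof}

We now turn to single edges. The \emph{triple} $(a,b,t)$ of an ordered pair $(u,v)$ of adjacent nodes is given by
\[
a=|N[u]\setminus N[v]|,\qquad b=|N[v]\setminus N[u]|,\qquad t=|N_u\cap N_v|.
\]
Thus $d_u=a+t+1$ and $d_v=b+t+1$.

\begin{definition}
A triple $(a,b,t)$ of nonnegative integers is \emph{critical} if there are $\alpha,\beta,\gamma\in\mathbb Z_{\ge0}^m$, with coordinate sums $a,b,t$ respectively, such that $\argmin(\beta+\gamma)$ has at least two elements and is contained in $\argmax(\alpha+\gamma)$. An edge is \emph{critical} if one of its two orientations has a critical triple.
\end{definition}

If the triple of $(u,v)$ is critical, then $N[u]\cup N[v]$ carries an obstruction. Indeed, let $\alpha$, $\beta$, and $\gamma$ count the stubborn types on the three sets defining $a$, $b$, and $t$, and apply Lemma~\ref{lem:basic} with $X=\{v\}$. To find critical triples, put
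\[
f(a)=(m-2)\lfloor a/2\rfloor-(a\bmod2).
\]

\begin{lemma}\label{lem:triple}
Let $m\ge3$. The triple $(a,b,t)$ is critical in each of the following cases:\\
(i) some integer $\rho\equiv t\pmod m$ satisfies
\[
\max\{0,m-2-b\}\le\rho\le\min\{t,f(a)\};
\]
(ii) $a,b\ge1$ and $(a-1,b-1,t+1)$ is critical.
\end{lemma}

\begin{proof}
(i) Write $t=gm+\rho$ and $h=\lfloor a/2\rfloor$. Split $\rho=\rho_3+\dots+\rho_m$ into nonnegative integers as evenly as possible, and set
\[
\gamma=(g,\,g,\,g+\rho_3,\dots,g+\rho_m).
\]
Since $\rho\le f(a)$, every $\rho_j$ is at most $h$, and if $a$ is odd then some $\rho_j$ is less than $h$. Take $\alpha=(h,h,0,\dots,0)$, with one extra unit on such a coordinate when $a$ is odd. Then $1,2\in\argmax(\alpha+\gamma)$.

The number of $j\ge3$ with $\rho_j=0$ is $\max\{0,m-2-\rho\}\le b$. Let $\beta$ put one unit on each of them and all its remaining units on coordinate $m$. Then $\argmin(\beta+\gamma)=\{1,2\}$.

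(ii) Take vectors for $(a-1,b-1,t+1)$. Remove one unit from a positive coordinate of $\gamma$, and add one unit to the same coordinate of both $\alpha$ and $\beta$. The vectors $\alpha+\gamma$ and $\beta+\gamma$ do not change.
\end{proof}

It follows that the ends of a non-critical edge have very similar neighborhoods, unless one of them has low degree.

\begin{lemma}\label{lem:edge}
Let $m\ge3$, and let $uv$ be a non-critical edge with $d_u,d_v\ge m-1$, oriented so that its triple satisfies $a\ge b$.\\
(i) We have $a\le7$. If $b\ge1$, then $a\le3$ or $(a,b)=(5,1)$.\\
(ii) If $t=0$, then $a=b=1$.\\
(iii) If $b\ge1$ and neither $d_u$ nor $d_v$ is congruent to $2$ modulo $m$, then $t\ge a+b-1$.
\end{lemma}

\begin{proof}
The degree assumption says that $t+a\ge t+b\ge m-2$.

(i) Let $\rho$ be the least integer congruent to $t$ modulo $m$ with $\rho\ge\max\{0,m-2-b\}$. Then $\rho\le t$ and $\rho\le2m-3$. For $a\ge8$ we have $f(a)\ge4m-9\ge2m-3$, so Lemma~\ref{lem:triple}(i) gives $a\le7$.

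If $b\ge1$, then $\rho\le2m-4$. Moreover, $f(4)=2m-4$, and $f(a)\ge3m-7\ge2m-4$ for $a\ge6$. Thus every triple with $b\ge1$ and $t+b\ge m-2$ is critical when $a=4$ or $a\ge6$. By Lemma~\ref{lem:triple}(ii), the same holds when $a=5$ and $b\ge2$.

(ii) Applying Lemma~\ref{lem:triple}(i) with $\rho=t$ to both orientations gives
\begin{equation}\label{eq:t}
t\ge f(a)+1\quad\text{and}\quad t\ge f(b)+1.
\end{equation}
The claim follows because $f$ is negative only at $1$.

(iii) If $t=f(a)+1$, then $d_u=a+f(a)+2=m\lfloor a/2\rfloor+2$, which is excluded. The same applies to $b$ and $d_v$. Hence \eqref{eq:t} improves to
\[
t\ge\max\{f(a),f(b)\}+2.
\]
Suppose that $t\le a+b-2$. If $a=1$, we get $1\le t\le0$, and if $a=2$, we get $m\le t\le2$. Both are impossible. By (i), the remaining cases are the following:
\begin{itemize}
\item $(a,b)=(3,1)$ and $m-1\le t\le2$;
\item $(a,b)=(3,2)$ and $m\le t\le3$;
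\item $(a,b)=(3,3)$ and $m-1\le t\le4$;
\item $(a,b)=(5,1)$ and $2m-3\le t\le4$.
\end{itemize}
These give ten values of $(m,a,b,t)$. Table~\ref{tab} shows that the edge is critical for each of them, a contradiction.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{ccccccc}
\toprule
$m$ & triple & $\alpha$ & $\beta$ & $\gamma$ & $\alpha+\gamma$ & $\beta+\gamma$\\
\midrule
3 & $(1,3,2)$ & 001 & 003 & 110 & 111 & 113\\
3 & $(3,2,3)$ & 111 & 002 & 111 & 222 & 113\\
3 & $(3,3,2)$ & 111 & 003 & 110 & 221 & 113\\
3 & $(3,3,3)$ & 111 & 003 & 111 & 222 & 114\\
3 & $(3,3,4)$ & 111 & 003 & 220 & 331 & 223\\
4 & $(3,3,3)$ & 1110 & 0003 & 1110 & 2220 & 1113\\
4 & $(3,3,4)$ & 1110 & 0003 & 1111 & 2221 & 1114\\
5 & $(3,3,4)$ & 11100 & 00012 & 11110 & 22210 & 11122\\
3 & $(5,1,3)$ & 221 & 001 & 111 & 332 & 112\\
3 & $(5,1,4)$ & 221 & 001 & 112 & 333 & 113\\
\bottomrule
\end{tabular}
\caption{Critical triples for Lemma~\ref{lem:edge}(iii). Each digit is one coordinate of a vector. The first row uses the reversed orientation of the edge.}
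\label{tab}
\end{table}

Lemma~\ref{lem:edge}(iii) says that the intersection of the two closed neighborhoods is larger than their symmetric difference. This cannot persist along a shortest path, on which closed neighborhoods three steps apart are disjoint.

\begin{theorem}\label{thm:path}
Let $m\ge3$, and suppose that some node is at distance $13$ from $w$. Then $B_{14}(w)$ contains an obstruction with at most $mD$ nodes, where $D$ is the largest degree of a node in $B_{14}(w)$.
\end{theorem}

\begin{proof}
Let $w=w_0,w_1,\dots,w_{13}$ be a shortest path. We are done in each of the following cases:
\begin{itemize}
\item $d_{w_i}\le m-2$ for some $1\le i\le12$, by Lemma~\ref{lem:low};
\item $d_{w_i}\equiv2\pmod m$ for some $2\le i\le11$, by Lemma~\ref{lem:residue};
\item the edge $w_iw_{i+1}$ is critical for some $1\le i\le11$.
\end{itemize}
Indeed, the corresponding obstructions lie in $B_{14}(w)$ and have at most $1+(m-2)D$, $3D$, and $2D$ nodes, respectively.

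Suppose that none of these cases occurs. For $1\le i\le11$, let $(a_i,b_i,t_i)$ be the triple of $(w_i,w_{i+1})$. The node $w_{i-1}$ is counted by $a_i$, and $w_{i+2}$ is counted by $b_i$. Hence Lemma~\ref{lem:edge}(i) gives $1\le a_i,b_i\le5$.

Fix $2\le i\le10$. The sets $N[w_{i-1}]$ and $N[w_{i+2}]$ are disjoint. Therefore each of the $t_i+2$ nodes of $N[w_i]\cap N[w_{i+1}]$ lies in $N[w_i]\setminus N[w_{i-1}]$ or in $N[w_{i+1}]\setminus N[w_{i+2}]$. Together with Lemma~\ref{lem:edge}(iii), this yields
\[
a_i+b_i+1\le t_i+2\le b_{i-1}+a_{i+1}.
\]
With $g_i=a_i-b_{i-1}$, the inequality reads $g_{i+1}\ge g_i+1$. Thus $g_{11}-g_2\ge9$. This is impossible, because $|g_2|\le4$ and $|g_{11}|\le4$.
\end{proof}

\subsection{Stable networks}

Let $\Delta_w$ denote the largest degree of a node in $B_{28}(w)$. The next theorem restricts the stable networks and finds a small obstruction near every node of $N^*$.

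\begin{theorem}\label{thm:stable}
Let $m\ge3$.\\
(i) A stable network with $n\ge2$ nodes has diameter at most $12$, and each of its edges lies in a triangle. Every node $w$ satisfies $d_w\ge m-1$ and $n\le7^{12}d_w$.\\
(ii) In a stable network with $n\ge105\cdot7^{12}$ nodes, every degree is at least $n-8$.\\
(iii) In any network and for every $w\in N^*$, the ball $B_{14}(w)$ contains an obstruction with at most $\max\{m,7^{12}\}\Delta_w$ nodes.
\end{theorem}

\begin{proof}
(i) Theorem~\ref{thm:path} bounds the diameter, and Lemma~\ref{lem:low} gives $d_w\ge m-1$. No edge is critical, so Lemma~\ref{lem:edge} applies to every edge. By its part (ii), an end of an edge that lies in no triangle would have exactly two neighbors, and they would be non-adjacent. Lemma~\ref{lem:low} excludes this.

Let $z$ be at distance $k\ge1$ from $w$, and let $p$ be a neighbor of $z$ at distance $k-1$. The neighbors of $z$ at distance $k+1$ lie in $N[z]\setminus N[p]$, so there are at most seven of them by Lemma~\ref{lem:edge}(i). Therefore
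\begin{equation}\label{eq:size}
|B_{12}(w)|\le1+d_w(1+7+\dots+7^{11})\le7^{12}d_w.
\end{equation}

(ii) Fix $w$. By (i), $d:=d_w\ge105$. Applying Lemma~\ref{lem:edge}(i) along a shortest path, we see that a node $z$ at distance $k$ from $w$ satisfies $|N[w]\setminus N[z]|\le7k$. For $k=3$ this would give $d+1\le21$, so all other nodes outside $N_w$ are at distance two. Each of them has at least $d-13$ neighbors in $N_w$, while each node of $N_w$ is adjacent to at most seven of them. Their number is thus at most $7d/(d-13)<8$.

(iii) If some node is at distance $13$ from $w$, use Theorem~\ref{thm:path}. Otherwise the component of $w$ equals $B_{12}(w)$. If it contains a node of degree at most $m-2$ or a critical edge, then it contains an obstruction with at most $m\Delta_w$ nodes. If it contains neither, then Lemma~\ref{lem:edge}(i) applies to all its edges, so \eqref{eq:size} holds. The component is not stable, so in this case the whole component carries the required obstruction.
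\end{proof}

\subsection{Random types}

We pass from obstructions to probabilities by packing, as in \citet{Daskalakis2011}.

\begin{lemma}\label{lem:pack}
Let $m\ge2$, let the types be $\varepsilon$-random, and let $r,\kappa\ge1$ be integers. Write $D_w$ for the largest degree of a node in $B_{2r}(w)$. Let $Z$ be a set of non-isolated nodes such that, for each $w\in Z$, the ball $B_r(w)$ contains an obstruction with at most $\kappa D_w$ nodes. Put $\lambda=\varepsilon^\kappa4^{-(r+1)}$ and $\mu=\sum_{w\in Z}\lambda^{D_w}$. Then $\PP(\Phi\le\mu)\le e^{-\mu}$.
\end{lemma}

\begin{proof}
Scan $Z$ in nondecreasing order of $D_w$, and select a node whenever it is at distance more than $2r$ from all nodes selected before. Let $I$ be the selected set, and put $p_w=\varepsilon^{\kappa D_w}$. Every $z\in Z$ lies in $B_{2r}(w)$ for some $w\in I$ with $D_w\le D_z$. Since $|B_{2r}(w)|\le(D_w+1)^{2r}\le4^{rD_w}$ and $D_w\ge1$,
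\[
\mu\le\sum_{w\in I}4^{rD_w}\lambda^{D_w}\le\frac14\sum_{w\in I}p_w.
\]

Fix an obstruction as in the statement for each $w\in I$. Their node sets are disjoint. Let $Y$ be the number of them whose prescribed types occur, so that $\Phi\ge Y$. Reveal the types on these sets one set at a time. Conditionally on the past, the obstruction at $w$ occurs with probability at least $p_w$. Hence
\[
\mathbb E\,e^{-Y}\le\prod_{w\in I}\bigl(1-(1-e^{-1})p_w\bigr)
\le\exp\Bigl(-\frac12\sum_{w\in I}p_w\Bigr)\le e^{-2\mu}.
\]
Markov's inequality gives $\PP(Y\le\mu)\le e^{\mu}\,\mathbb E\,e^{-Y}\le e^{-\mu}$.
\end{proof}

\begin{theorem}\label{thm:general}
For $m\ge3$ and $0<\varepsilon<1$, there is $\lambda=\lambda(m,\varepsilon)\in(0,1)$ with the following property. On every network with $\varepsilon$-random types,
\[
\varepsilon^{|N^*|}\le\PP(\PNE)\le\PP(\Phi\le\mu)\le e^{-\mu},
\qquad\text{where }\mu=\sum_{w\in N^*}\lambda^{\Delta_w}.
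\]
\end{theorem}

\begin{proof}
With probability at least $\varepsilon^{|N^*|}$, all nodes of $N^*$ have type $S_1$. A PNE then exists, because the remaining components are stable. The middle inequality holds since $\mu\ge0$. The last one follows from Theorem~\ref{thm:stable}(iii) and Lemma~\ref{lem:pack}, with $Z=N^*$, $r=14$, and $\kappa=\max\{m,7^{12}\}$.
\end{proof}

\section{Equilibrium analysis: Special network structures}

We now consider sequences of networks with $n\to\infty$, keeping $m$ and $\varepsilon$ fixed.

\subsection{Sparse networks}

The degrees are \emph{uniformly integrable} if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i:\,d_i>K}d_i=0.
\]
This follows from condition (i) of Result~\ref{res:source}. It also holds whenever the degree distribution converges and the mean degree converges to the finite mean of the limit. In particular, it allows power laws with infinite variance.

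\begin{lemma}\label{lem:ui}
Suppose that the degrees are uniformly integrable. For every $r\ge1$ and $\eta>0$, there are $\theta>0$ and $K$ such that, for large $n$:\\
(i) every set of at most $\theta n$ nodes has degree sum at most $\eta n$, and at most $\eta n$ nodes lie within distance $r$ of it;\\
(ii) for all but at most $\eta n$ nodes $w$, every node in $B_r(w)$ has degree at most $K$.
\end{lemma}

\begin{proof}
Choose $L$ such that $\sum_{i:d_i>L}d_i\le\eta n/2$ for large $n$. If $|Z|\le\eta n/(2L+2)$, then
\[
\sum_{i\in Z}(d_i+1)\le(L+1)|Z|+\eta n/2\le\eta n.
\]
This proves (i) for $r=1$, and applying that case $r$ times proves it in general. For (ii), choose $K$ such that at most $\theta n$ nodes have degree above $K$ for large $n$, and apply (i) to these nodes.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge3$. Suppose that the degrees are uniformly integrable and the types are $\varepsilon$-random. Then the following are equivalent:\\
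(i) $\liminf_n|N^*|/n>0$;\\
(ii) $\PP(\PNE)=e^{-\Theta(n)}$;\\
(iii) there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ every profile has more than $cn$ dissatisfied players.

These statements hold whenever the networks are connected. More generally, they hold if there are $\delta>0$ and $\omega_n\to\infty$ such that, for large $n$, at least $\delta n$ nodes lie in components that have at least $\omega_n$ nodes, or diameter at least $13$, or an edge in no triangle.
\end{theorem}

\begin{proof}
Assume (i), say $|N^*|\ge\delta n$ for large $n$. By Lemma~\ref{lem:ui}(ii) with $r=28$ and $\eta=\delta/2$, at least $\delta n/2$ nodes $w\in N^*$ satisfy $\Delta_w\le K$. In Theorem~\ref{thm:general} we therefore have $\mu\ge cn$ with $c=\delta\lambda^K/2$, which gives (iii).

Statement (iii) implies $\PP(\PNE)\le e^{-cn}$. Since $\PP(\PNE)\ge\varepsilon^n$ always holds, (ii) follows. Finally, (ii) and the bound $\PP(\PNE)\ge\varepsilon^{|N^*|}$ imply (i).

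For the last assertion, Theorem~\ref{thm:stable}(i) shows that a component with diameter at least $13$, or with an edge in no triangle, is not stable. It also shows that, for large $n$, every node in a stable component with at least $\omega_n$ nodes has degree at least $\omega_n/7^{12}$. By uniform integrability there are only $o(n)$ such nodes. Hence $|N^*|\ge\delta n-o(n)$.
\end{proof}

For $m\ge3$, Theorem~\ref{thm:main} contains Result~\ref{res:source}. Indeed, an edge whose ends both have degree congruent to $1$ modulo $m$ is critical: spread $\gamma$ as evenly as possible, and choose $\alpha$ and $\beta$ to make $\alpha+\gamma$ and $\beta+\gamma$ constant. Condition (ii) of Result~\ref{res:source} therefore gives $|N^*|\ge2\delta n/K$.

Uniform integrability cannot be weakened to bounded average degree. A star has average degree below two, and it is not stable by Theorem~\ref{thm:stable}(i). Nevertheless, it has a PNE whenever its center is stubborn, so $\PP(\PNE)\ge\varepsilon$.

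\subsection{Bounded-degree and regular networks}

For bounded degrees, Theorem~\ref{thm:general} determines the order of $\log\PP(\PNE)$ even when $N^*$ is small.

\begin{corollary}
Let $m\ge3$, let the types be $\varepsilon$-random, and let all degrees be at most a constant $\Delta$. Then
\[
\varepsilon^{|N^*|}\le\PP(\PNE)\le\exp\bigl(-\lambda^\Delta|N^*|\bigr).
\]
In particular, $\PP(\PNE)\to0$ if and only if $|N^*|\to\infty$.
\end{corollary}

By Theorem~\ref{thm:stable}(i), only finitely many stable networks have maximum degree at most $\Delta$. The condition thus counts the nodes whose component is not on a fixed finite list. For connected networks, the degrees may also grow.

\begin{corollary}
Let $m\ge3$, and consider a connected network with $n\ge105\cdot7^{12}$ nodes and maximum degree $d\le n-9$.\\
(i) If the types are $\varepsilon$-random, then $\PP(\PNE)\le\exp(-n\lambda^d)$.\\
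(ii) Suppose that the network is $d$-regular and the types are independent with common distribution $\pi$, where $\pi_C+\pi_{S_j}=\frac12+\eta$ for some $j\in A$ and $\eta>0$. Then $\PP(\PNE)\ge(1-e^{-2\eta^2d})^n$.
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:stable}(ii) gives $N^*=N$, and Theorem~\ref{thm:general} applies with $\Delta_w\le d$.

(ii) Let $\xi_i$ be the indicator that $\tau_i\in\{C,S_j\}$, and let $F_i$ be the event that $\sum_{k\in N_i}\xi_k\ge d/2$. The inequality of \citet{Hoeffding1963} gives $\PP(F_i)\ge1-e^{-2\eta^2d}$. Increasing events of independent indicators are positively correlated \citep{Harris1960}, so $\PP(\bigcap_iF_i)\ge\prod_i\PP(F_i)$. On this intersection a PNE exists by Result~\ref{res:exist}(i).
\end{proof}

Thus $\PP(\PNE)\to0$ on all connected networks with maximum degree at most $c\log n$, for any fixed $c<1/\log(1/\lambda)$. The order $\log n$ is best possible, since in the setting of (ii) the probability tends to one when $d\ge c'\log n$ with $c'>1/(2\eta^2)$.

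\subsection{Sparse networks with two strategies}

When $m=2$, the parity of the degrees does matter.

\begin{proposition}\label{prop:even}
Let $m=2$. If all degrees are even and the non-stubborn players induce a forest, then a PNE exists.
\end{proposition}

\begin{proof}
Root each tree of the forest and assign strategies from the leaves to the root. A non-root player chooses a best response to its neighbors other than its parent, whose strategies are already fixed. Their number is odd, so the chosen strategy earns at least one unit more from them than the other strategy does. The parent can reduce this advantage by at most one. Each root chooses a best response to all its neighbors.
\end{proof}

On a ring, one stubborn agent is enough for Proposition~\ref{prop:even} to apply, so $\PP(\PNE)\ge1-(1-2\varepsilon)^n$ for $\varepsilon$-random types. Hence the conclusion of Theorem~\ref{thm:main} for connected networks fails when $m=2$.

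In the other direction, \citet{Cao2026} remark that their non-existence result extends to random networks with enough nodes of odd degree. The next theorem gives exponential bounds of this kind. Its first case contains Result~\ref{res:source} for $m=2$. In its second case, the nodes of odd degree need not be adjacent.

\begin{theorem}\label{thm:two}
Let $m=2$. Suppose that the degrees are uniformly integrable, the types are $\varepsilon$-random, and one of the following holds for some $\delta>0$:\\
(i) at least $\delta n$ edges join two nodes of odd degree;\\
(ii) at least $\delta n$ nodes have odd degree, and either $o(n)$ nodes lie on triangles or $o(n)$ nodes lie on induced $4$-cycles.\\
Then there is $c>0$ such that $\PP(\Phi\le cn)\le e^{-cn}$ for large $n$. In particular, $\PP(\PNE)=e^{-\Theta(n)}$.
\end{theorem}

\begin{proof}
Call an induced path $w_0,\dots,w_k$ with $k\ge1$ \emph{good} if it has two properties. First, its ends have odd degree and its interior nodes have even degree. Second, its nodes can be ordered so that the path neighbors of every outside node form an interval.

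We claim that a good path and its neighbors carry an obstruction. Let $M$ be the adjacency matrix with the path nodes as rows and their outside neighbors as columns. All row sums are even, so $h=\frac12M\mathbf1$ is an integer vector. A zero-one matrix whose ones are consecutive in every column is totally unimodular. Hence the polytope $\{y:0\le y\le1,\ My=h\}$, which contains $\frac12\mathbf1$, has an integer point \citep[Chapter 19]{Schrijver1986}. Use this point to give the outside neighbors types $S_1$ and $S_2$. Every path node then has equally many stubborn neighbors of each type.

Let conformists and rebels alternate along the path. The payoff that a path node receives from its stubborn neighbors does not depend on its strategy, and it can always secure at least one unit from the path edges. Each of the $k$ path edges pays one unit to exactly one of its ends. One of the $k+1$ path nodes is therefore dissatisfied, which proves the claim.

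We next find a constant $\ell\ge1$ and linearly many nodes that start a good path of length at most $2\ell$. In case (i), every edge between nodes of odd degree is a good path. The ends of these edges have degree sum at least $2\delta n$, so there are linearly many of them by Lemma~\ref{lem:ui}(i). We take $\ell=1$.

In case (ii), let $\ell=\lceil2/\delta\rceil$. Every node of odd degree has another such node in its component. Call it \emph{remote} if the nearest other one is at distance more than $2\ell$. The balls of radius $\ell$ around remote nodes are disjoint, and each has more than $\ell$ nodes. Thus at most $\delta n/2$ nodes are remote. For each remaining node of odd degree, take a shortest path to a nearest other node of odd degree. This path is induced, its interior nodes have even degree, and the path neighbors of any outside node lie among three consecutive nodes.

If no node of the path lies on an induced $4$-cycle, these neighbors form an interval in the natural order. If no node of the path lies on a triangle, each nonempty set of such neighbors is $\{w_i\}$ or $\{w_i,w_{i+2}\}$. It is then an interval in the order $w_0,w_2,\dots,w_1,w_3,\dots$. By Lemma~\ref{lem:ui}(i), only $o(n)$ starting nodes are within distance $2\ell$ of the $o(n)$ exceptional nodes in (ii). Hence at least $\delta n/2-o(n)$ nodes start a good path.

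In both cases, the obstruction for a starting node $w$ lies in $B_{2\ell+1}(w)$, and its size is at most $2\ell+1$ times the largest degree on the path. Apply Lemma~\ref{lem:pack} with $r=\kappa=2\ell+1$. By Lemma~\ref{lem:ui}(ii), linearly many starting nodes have $D_w$ bounded by a constant, so $\mu\ge cn$ for some $c>0$. The lower bound $\PP(\PNE)\ge\varepsilon^n$ follows by giving every node type $S_1$.
\end{proof}

\section{Discussion}

\subsection{Concluding remarks}

With at least three strategies, the failure of equilibrium on large connected networks with uniformly integrable degrees does not depend on the residues of the degrees modulo $m$. It occurs on lattices and highly clustered networks as well as on locally tree-like ones. Because the types need only be $\varepsilon$-random, the result also shows that existence through homophily is fragile on these networks. Starting from any type assignment, redrawing each type with an arbitrarily small fixed probability leaves, with high probability, linearly many players dissatisfied at every profile.

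\subsection{Future studies}

First, we have not listed all stable networks. For $m\ge3$ they include the complete networks on $km+1$ nodes and obey the restrictions of Theorem~\ref{thm:stable}. A full list would make $N^*$ explicit for small components too.

Second, we have not optimized the constants. The diameter bound $12$ can probably be reduced, and our value of $\lambda$ is too small to be informative for networks of moderate size.

Finally, our conditions for $m=2$ are only sufficient. Proposition~\ref{prop:even} shows that an exact criterion must treat networks with even degrees differently, and finding one remains open.

\end{document}
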